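\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dof}{\mathrm{dof}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Degrees of freedom for rough off-the-grid models: one per neuron}
\author{Claude}
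\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many parameters does a trained network really use? A two-layer ReLU network with $k$ neurons on $\RR^d$ has $(d+1)k$ of them, all tuned to the data. We prove that under weight decay its degrees of freedom count each neuron only once. In the Gaussian white noise model, the optimal network of unconstrained width is almost surely unique, has a finite number $k$ of neurons, and has exactly $\EE[k]$ degrees of freedom besides those of its affine part. This holds in every dimension, for every target and every regularization parameter.
Such a network is an instance of the Beurling Lasso (Blasso). For smooth dictionaries, Poon and Peyr\'e showed that the degrees of freedom of the Blasso lie below the parameter count, and asked for the size of the gap. We determine exactly when the positions of the atoms cost nothing in a deconvolution problem: if the Fourier coefficients of the kernel decay like $|\xi|^{-\alpha-d/2}$, the degrees of freedom equal $\EE[k]$ if and only if $\alpha\le2$.
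Finally, for ReLU networks trained on $n$ Gaussian inputs of fixed dimension, we show that the number of neurons matches the divergence of the fit, up to an error polynomially smaller than the worst-case size of either.
\end{abstract}

\section{Introduction}

\subsection{Degrees of freedom and risk estimation}

Let $y=\mu+\sigma\varepsilon$ with $\varepsilon$ a standard Gaussian vector in $\RR^n$, and let $\hat\mu(y)$ be a Lipschitz estimator of $\mu$ with Jacobian $J$. Its degrees of freedom are
\begin{equation}\label{eq:dof}
\dof=\frac1{\sigma^2}\sum_i\mathrm{Cov}(y_i,\hat\mu_i)=\EE[\tr J],
\end{equation}
where the second equality is Stein's identity \cite{stein}. On average, the training error falls short of the prediction error by $2\sigma^2\dof$ \cite{efron}. A formula for $\dof$ therefore gives both an effective number of parameters and an unbiased estimate of the risk (the SURE).

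\subsection{DOF of the Lasso and of the Blasso}

For the Lasso, $\dof=\EE[k]$, where $k$ is the smallest support size of a solution \cite{zou,tibtaylor,dossal}. The reason is that the problem is polyhedral, so that $\hat\mu$ is locally an affine projection.

The Blasso \cite{decastro,bredies} replaces the finite dictionary by a continuous family of atoms $\varphi(x)$, indexed by a $d$-dimensional space $\Omega$. It fits a measure $\sum_{j\le k}\beta_j\delta_{x_j}$, whose positions and amplitudes both depend on $y$. For twice differentiable $\varphi$, and under a nondegeneracy condition on the dual certificate $\eta$, Poon and Peyr\'e \cite{pp} proved that
\begin{equation}\label{eq:pp}
\tr J=\tr\Big(\Gamma\big(\Gamma^*\Gamma+\diag(0,Q_1,\dots,Q_k)\big)^{-1}\Gamma^*\Big),\qquad Q_j=-\frac{\lambda}{\beta_j}\nabla^2\eta(x_j).
\end{equation}
Here the columns of $\Gamma$ are the $\varphi(x_j)$ and their first derivatives. When $\Gamma$ is injective, this number lies strictly between $k$ and $(d+1)k$. Their paper ends with the problem of controlling its distance to $(d+1)k$.

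\subsection{Rough dictionaries}

Formula \eqref{eq:pp} needs two derivatives, which are missing in two basic examples.
\begin{itemize}
\item \textbf{Two-layer ReLU networks.} Training with weight decay at unconstrained width is a Blasso whose atoms are the neurons \cite{bach,parhi}. On the line, the knots can be placed at the data points, and the Lasso formula applies \cite{mammen,trend}. In higher dimension the training problem is a constrained group Lasso \cite{pilanci}. This is not polyhedral, and divergence formulas for such penalties contain curvature terms \cite{vaiter}. The sparsity of the solutions, and its persistence under small noise for a fixed sample, are studied in \cite{delgrande}. Simulations find far fewer degrees of freedom than parameters \cite{gao,pp}, but we know of no earlier theorem that identifies them with the width when $d\ge2$.
\item \textbf{Deconvolution by a kernel of finite smoothness.} Here $\varphi(x)=\psi(\cdot-x)$ on the torus, with $|\hat\psi(\xi)|\asymp(1+|\xi|)^{-\alpha-d/2}$. This includes the Mat\'ern kernels. The number $\alpha>0$, which we call the \emph{order}, is the critical Sobolev exponent of an atom. In this sense a ReLU neuron has order $3/2$.
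\end{itemize}

Setting $Q_j=\infty$ in \eqref{eq:pp} suggests that $\tr J=k$ for rough atoms. The polyhedral argument cannot justify this. For $\alpha>1$ the certificate is continuously differentiable, so the support changes under arbitrarily small perturbations of the data. A one-dimensional precursor is Sinai's result that integrated Brownian motion touches its convex minorant only on a null set \cite{sinai}.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:relu}, concerns ReLU networks in white noise, in any dimension. It states that $J$ is almost surely the orthogonal projector onto the span of the active neurons. Hence, apart from the unpenalized affine term,
\[
\dof=\EE[k].
\]
Our second result, Theorem~\ref{thm:deconv}, shows that for deconvolution this identity holds if and only if $\alpha\le 2$. Our third result, Theorem~\ref{thm:sample}, concerns ReLU networks of bounded norm trained on $n$ samples. There $\dof$ can be as large as $n^{d/(2d+3)}$, up to logarithms, and we prove that $\EE|\tr J-k|=O(n^{d/(2d+3)-c})$.

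These theorems have two consequences.
\begin{itemize}
\item The risk of the network can be estimated by counting neurons (Remarks~\ref{rem:sure} and~\ref{rem:sample}).
\item Lower bounds on $\dof$ become lower bounds on the width. In vanishing white noise, a teacher with $k_0$ neurons is fitted with at least $(d+1)k_0$ neurons on average (Corollary~\ref{cor:teacher}). This contrasts with exact support recovery for smooth dictionaries \cite{duval}.
\end{itemize}

The inequality $\EE[k]\le\dof$ is the easy half. It reflects the classical link between the divergence of a projection and the dimension of a face \cite{meyer,kato}. Upper bounds on the number of atoms are also known for mixture models \cite{pw,hsw}. The new half is the reverse inequality. It rests on the observation that the range of $J$ has half the smoothness of the atoms, that is, almost $\alpha/2$ derivatives. Moving an atom produces a vector with fewer than $\alpha-1$ derivatives, and $\alpha-1<\alpha/2$ precisely when $\alpha<2$.

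\subsection{Outline}

Section~\ref{sec:blasso} defines the estimator and its Jacobian, and Section~\ref{sec:jac} proves the regularity of the latter. Sections~\ref{sec:relu} and~\ref{sec:deconv} treat networks and deconvolution in white noise. Section~\ref{sec:sample} treats networks trained on finitely many samples. The case $\alpha=2$ and some estimates on the random design are left to the appendices.

\section{The Blasso in Gaussian noise}\label{sec:blasso}

\subsection{Setting and notations}

Let $\Omega$ be a compact subset of a Euclidean space, $\Hh$ a separable real Hilbert space, and $\varphi:\Omega\to\Hh$ a H\"older continuous map. For a signed measure $m$ with total variation $|m|$, and for $h\in\Hh$, we write $\Phi m=\int\varphi\dd m$ and $\Phi^*h=\dotp{h}{\varphi(\cdot)}$.

We observe $y=\mu+\sigma W$, where $\mu\in\Hh$, $\sigma>0$, and $W$ is white noise: the $W(h)$ are jointly Gaussian and centred, with $\EE[W(h)W(h')]=\dotp{h}{h'}$. The estimator sees $y$ through
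\[
Y(x)=\dotp{\mu}{\varphi(x)}+\sigma G(x),\qquad G(x)=W(\varphi(x)).
\]
We freely use Dudley's entropy bound, Gaussian concentration, and the It\^o--Nisio and Cameron--Martin theorems \cite{bogachev}. In particular, for an orthonormal basis $(e_j)$, the series $G=\sum_jW(e_j)\Phi^*e_j$ converges uniformly, almost surely and in mean square. Thus $Y$ belongs to the closure $\Yy$ of $\Phi^*\Hh$ in $C(\Omega)$.

For $\lambda>0$, the Blasso is
\begin{equation}\label{eq:blasso}
\min_m\ \frac12\norm{\Phi m}^2-\int Y\dd m+\lambda|m|.
\end{equation}
When $\Hh=\RR^n$, this objective differs from $\frac12\norm{y-\Phi m}^2+\lambda|m|$ by a constant.

\subsection{Certificate and extended support}

For a solution $\hat m$, the fit, the certificate and the extended support are
\[
\hat\mu=\Phi\hat m,\qquad \eta=(Y-\Phi^*\hat\mu)/\lambda,\qquad \Ee=\{x:|\eta(x)|=1\}.
\]
The optimality conditions are $\norm\eta_\infty\le1$ and $\int\eta\dd\hat m=|\hat m|$. So $\hat m$ is carried by $\Ee$, where it has the sign of $\eta$. If primes refer to another datum $Y'$, these conditions give
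\begin{equation}\label{eq:mono}
\int(Y'-Y)\dd(\hat m'-\hat m)-\norm{\hat\mu'-\hat\mu}^2
=\lambda\Big(|\hat m|-\int\eta'\dd\hat m\Big)+\lambda\Big(|\hat m'|-\int\eta\dd\hat m'\Big),
\end{equation}
and both terms on the right are nonnegative.

\begin{lem}\label{lem:exist}
Problem \eqref{eq:blasso} has a solution for every $Y\in\Yy$. Neither $\hat\mu$ nor $|\hat m|$ depends on the choice of solution, and $|\hat m|$ has finite moments of all orders.
\end{lem}

\begin{proof}
If $\norm{Y-\Phi^*h}_\infty<\lambda/2$, the objective is at least $\frac\lambda2|m|-\frac12\norm h^2$. A solution thus exists by weak-$*$ compactness. Comparison with $m=0$ gives $\lambda|\hat m|\le r(Y)^2$, where $r(Y)$ is the infimum of $\norm h$ over such $h$. Since $|r(Y+\Phi^*v)-r(Y)|\le\norm v$, the variable $r(Y)$ has Gaussian tails. The fit is unique by \eqref{eq:mono}. Finally $\lambda|\hat m|=\int Y\dd\hat m-\norm{\hat\mu}^2$, and for $Y\in\Yy$ the integral depends only on $\Phi\hat m$.
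\end{proof}

\subsection{The Jacobian}

\begin{lem}\label{lem:jac}
Almost surely, there is a symmetric operator $0\preceq J\preceq\Id$ on $\Hh$ such that $\hat\mu(Y+t\Phi^*v)=\hat\mu(Y)+tJv+o(t)$ for every $v\in\Hh$. It satisfies $J\varphi(z)=\varphi(z)$ for all $z\in\Ee$. Moreover, for every $h\in\Hh$,
\begin{equation}\label{eq:stein}
\sigma\,\EE\dotp{h}{Jh}=\EE\big[W(h)\dotp{h}{\hat\mu}\big].
\end{equation}
\end{lem}

\begin{proof}
The map $v\mapsto\hat\mu(Y+\Phi^*v)$ is $1$-Lipschitz by \eqref{eq:mono}. It is the gradient of a convex function, namely minus the optimal value. By the theorems of Rademacher and Fubini, its restriction to each $\mathrm{span}(e_1,\dots,e_N)$ is almost surely differentiable at $0$. The Lipschitz bound extends the derivative to all directions. Identity \eqref{eq:stein} is Gaussian integration by parts along $h$.

Let $\eta_t$ be the certificate for $Y+t\Phi^*v$. If $z\in\Ee$, then $t\mapsto\eta_t(z)$ has an extremum at $0$. Its derivative there is $\dotp{(\Id-J)v}{\varphi(z)}/\lambda$, which therefore vanishes for every $v$.
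\end{proof}

We define $\dof$ by the sum in \eqref{eq:dof}, taken in any orthonormal basis of $\Hh$. By \eqref{eq:stein}, $\dof=\EE[\tr J]$.

\section{Regularity of the Jacobian}\label{sec:jac}

In the next lemma, the hypothesis involves the squared weights $w_j^2$ and the conclusion involves $w_j$. This is the sense in which the range of $J$ has half the smoothness of the atoms.

\begin{lem}\label{lem:half}
Let $g_j\in\Hh$ satisfy $\sum_j\dotp{g_j}{u}^2\le C\norm u^2$ for all $u$, and let $w_j\ge0$. Assume that $x\mapsto(w_j\dotp{g_j}{\varphi(x)})_j$ is H\"older continuous from $\Omega$ to $\ell^2$. Then $\EE\sum_jw_j\dotp{g_j}{Jg_j}<\infty$, and almost surely
\[
\sum_jw_j\dotp{g_j}{u}^2<\infty\qquad\text{for every $u$ in the range of $J$.}
\]
In particular, $\dof<\infty$.
\end{lem}

\begin{proof}
By \eqref{eq:stein},
\begin{equation}\label{eq:trace}
\sigma\,\EE\sum_{j\le N}w_j\dotp{g_j}{Jg_j}=\EE\int G_N\dd\hat m,\qquad G_N=\sum_{j\le N}w_jW(g_j)\Phi^*g_j .
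\end{equation}
The variance of $\sum c_jW(g_j)$ is at most $C\sum c_j^2$. The Gaussian fields $G_N$ thus have bounded variance and H\"older increments in mean square, uniformly in $N$. Dudley's bound gives $\sup_N\EE\norm{G_N}_\infty^2<\infty$. By Lemma~\ref{lem:exist} and Cauchy--Schwarz, \eqref{eq:trace} is bounded in $N$.

The second claim follows from $\dotp{g}{Jv}^2\le\norm v^2\dotp{g}{Jg}$. For the last one, take $g_j=e_j$ and $w_j=1$.
\end{proof}

To locate the range of $J$, we use a separation property that both of our examples satisfy.
\begin{itemize}
\item[(A)] If $Z\subset\{\varphi\ne0\}$ is finite and $z\in Z$, there is $h\in\Hh$ such that $\Phi^*h\ge0$, $\Phi^*h(z)>0$, and $\Phi^*h=0$ in a neighbourhood of $Z\setminus\{z\}$.
\end{itemize}

\begin{prop}\label{prop:supp}
Under (A), the following hold almost surely.
\begin{itemize}
\item[(i)] The set $\Ee$ is finite, the solution $\hat m$ is unique, and its support is $\Ee$.
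\item[(ii)] Let $k=\#\Ee$, and let $\Pi$ be the orthogonal projector onto the span of $\varphi(\Ee)$. Then $J\Pi=\Pi$, $J\succeq\Pi$ and $\tr\Pi=k$.
\item[(iii)] Each vector in the range of $J$ is the limit of a sequence $\Phi m_l$, with $m_l$ supported within distance $1/l$ of $\Ee$.
\end{itemize}
\end{prop}

\begin{proof}
The certificate vanishes wherever $\varphi$ does, so by (A) the vectors $\varphi(z)$, $z\in\Ee$, are linearly independent. They are fixed by $J$, whose trace is finite. This proves (ii), the finiteness of $\Ee$ and the uniqueness of $\hat m$.

Let $\hat m_t$ be a solution for $Y+t\Phi^*v$. Its certificate tends uniformly to $\eta$ as $t\to0$. So $\hat m_t$ is eventually carried by any given neighbourhood of $\Ee$, and has the sign of $\eta$ there. Since $Jv=\lim\Phi(\hat m_t-\hat m)/t$, this gives (iii).

Suppose that $z\in\Ee$ carries no mass. Take $h$ from (A) with $Z=\Ee$, and let $v=h$. Then $\eta(z)\dotp{h}{\Phi\hat m_t}$ is nonnegative for small $|t|$ and vanishes at $t=0$. Hence $\dotp h{Jh}=0$, and so $Jh=0$. This contradicts $\dotp{Jh}{\varphi(z)}=\Phi^*h(z)>0$.
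\end{proof}

Thus $\dof\ge\EE[k]$. Equality holds exactly when $J=\Pi$ almost surely, that is, when the range of $J$ lies in the span of $\varphi(\Ee)$.

\section{Degrees of freedom for ReLU networks}\label{sec:relu}

Let $X\subset\RR^d$ be a connected open set contained in the ball of radius $R$ about the origin. Let $p$ be a probability density on $X$ that is bounded away from zero on compact subsets. We observe a target $f_0\in L^2(p)$ in white noise on $L^2(p)$, and we fit
\[
f(a)=A(a)+\int(\dotp wa-b)_+\dd m(w,b),\qquad\norm w=1,\ |b|\le R,
\]
by least squares with the penalty $\lambda|m|$. The affine function $A$ is not penalized. By homogeneity of the ReLU, this is weight decay on both layers, with free biases and a skip connection \cite{parhi}.

The component of the fit along the affine functions is a linear projection, with $d+1$ degrees of freedom. The remaining component solves \eqref{eq:blasso}, where $\Hh$ is the orthogonal complement of the affine functions and $\varphi(w,b)$ is the projection of the neuron onto $\Hh$. Since $\varphi(-x)=\varphi(x)$, we identify $x$ and $-x$. A point $x\in\Omega$ is then a hyperplane $H_x=\{a:\dotp wa=b\}$, and $\varphi(x)\ne0$ exactly when $H_x$ meets $X$.

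\begin{thm}\label{thm:relu}
Let $d\ge1$, $f_0\in L^2(p)$ and $\sigma,\lambda>0$. Almost surely, the optimal network is unique, it has a finite number $k$ of neurons, and $J=\Pi$. The degrees of freedom of the network, affine part included, are $d+1+\EE[k]$.
\end{thm}

\begin{rem}\label{rem:sure}
By \eqref{eq:trace}, $\sigma\,\EE[\tr J]=\EE\int G\dd\hat m$. It follows that $2\sigma^2k-\norm{\hat\mu}^2-2\lambda|\hat m|$ is an unbiased estimate of $\EE\norm{\hat\mu-\mu}^2-\norm\mu^2$, which is the risk up to a term independent of $\lambda$.
\end{rem}

We first draw a consequence for the recovery of a teacher network. Let $\Theta$ be the set of parameters of networks with $k_0$ neurons, with nonzero amplitudes and distinct hyperplanes that meet $X$. It is a manifold of dimension $(d+1)k_0$. Write $\EE_\theta$ for the expectation when the target is the network $\theta$.

\begin{cor}\label{cor:teacher}
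For every absolutely continuous probability measure $\pi$ on $\Theta$,
\[
\liminf_{0<\sigma\le\lambda\to0}\ \int\EE_\theta[k]\dd\pi(\theta)\ \ge\ (d+1)k_0 .
\]
\end{cor}

\begin{proof}
We may assume that $\pi$ is carried by a compact subset of a chart. Let $m_\theta$ be the teacher's measure, $\mu_\theta=\Phi m_\theta$, and $r=\inf\{\norm h:\norm{G-\Phi^*h}_\infty<1\}$. Comparing the objective at $\hat m$ and at $m_\theta$ gives
\[
\tfrac12\norm{\hat\mu-\mu_\theta}^2\le\sigma r\norm{\hat\mu-\mu_\theta}+2\lambda|m_\theta| .
\]
As $r$ has Gaussian tails, $\EE_\theta\hat\mu-\mu_\theta\to0$ locally uniformly in $\theta$.

The map $\theta\mapsto\mu_\theta$ is $C^1$, with linearly independent partial derivatives $\gamma_l(\theta)$. For fixed $u\in\Hh$, the function
\[
\partial_l\dotp{u}{\EE_\theta\hat\mu-\mu_\theta}=\dotp{u}{(\EE_\theta J-\Id)\gamma_l(\theta)}
\]
is locally bounded and tends to $0$ as a distribution. Its integral against $\pi$ therefore tends to $0$. By approximation with simple functions, the same holds when $u$ depends continuously on $\theta$.

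Let $(u_l(\theta))$ be the basis dual to $(\gamma_l(\theta))$ in the span of the latter. Then $\sum_l\dotp{u_l}{J\gamma_l}$ is the trace of $J$ on that span, and is at most $\tr J=k$ by Theorem~\ref{thm:relu}. Its mean, integrated against $\pi$, tends to $(d+1)k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\emph{Separation.} Given $z\in Z$, choose a point of $H_z\cap X$ on no other hyperplane of $Z$. Let $\chi\ge0$ be smooth, positive at this point, and supported in a closed ball of $X$ that misses the other hyperplanes. Then $h=\Delta\chi/p$ lies in $\Hh$, and $\Phi^*h(x)=\int_{H_x}\chi$. This proves (A), so Proposition~\ref{prop:supp} applies.

\emph{The range of $J$ lies in $H^{1/2}_{\mathrm{loc}}(X)$.} Fix a closed cube in $X$, a smooth cutoff $\chi$ supported in its interior, and the real Fourier basis $(e_\xi)$ of the cube. Define $g_\xi\in\Hh$ by $\dotp{g_\xi}{u}=\int\chi u\,e_\xi\dd a$. Since $p$ is bounded below on the cube, $\sum\dotp{g_\xi}u^2\le C\norm u^2$.

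The map $x\mapsto\chi\varphi(x)$ is $\frac12$-H\"older with values in the Sobolev space $H^1$. Indeed, the gradient of a neuron is $w$ times the indicator of a half-space, and its affine projection is Lipschitz in $x$. Lemma~\ref{lem:half} with $w_\xi=1+|\xi|$ shows that almost surely $\chi u\in H^{1/2}$ for all $u$ in the range of $J$. Countably many cutoffs suffice to cover $X$.

\emph{The range of $J$ consists of piecewise affine functions.} Let $H_1,\dots,H_k$ be the hyperplanes of $\Ee$, and choose a side $H_j^+$ of each. Consider the finite-dimensional space $\mathcal A$ of functions
\begin{equation}\label{eq:pw}
A_0+\sum_{j=1}^k\mathbf 1_{H_j^+}A_j,\qquad A_0,\dots,A_k\text{ affine}.
\end{equation}
Let $X_\delta$ be $X$ with the $\delta$-neighbourhoods of the $H_j$ removed. For small $\delta$, an element of $\mathcal A$ is determined by its restriction to $X_\delta$, because $A_j$ is the difference of the affine pieces on the two sides of a generic point of $H_j\cap X$.

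Let $u=\lim\Phi m_l$ be as in Proposition~\ref{prop:supp}(iii). For large $l$, the function $\Phi m_l$ agrees on $X_\delta$ with an element of $\mathcal A$, and hence so does $u$. That element does not depend on $\delta$, so $u$ has the form \eqref{eq:pw}.

\emph{Conclusion.} A function that jumps across a piece of a hyperplane is not in $H^{1/2}_{\mathrm{loc}}$, since $\iint|u(a)-u(a')|^2\norm{a-a'}^{-d-1}\dd a\dd a'$ diverges near that piece. Thus each $A_j$ vanishes on a relatively open subset of $H_j$, and is a multiple of $\dotp{w_j}a-b_j$. So $u$ is an affine function plus a combination of the $k$ neurons. As $u\in\Hh$, it lies in the span of $\varphi(\Ee)$.
\end{proof}

\section{Degrees of freedom for deconvolution}\label{sec:deconv}

Let $\Omega=\TT^d$, $\Hh=L^2(\TT^d)$ and $\varphi(x)=\psi(\cdot-x)$, where $\psi$ is real and
\[
C^{-1}(1+|\xi|)^{-\alpha-d/2}\le|\hat\psi(\xi)|\le C(1+|\xi|)^{-\alpha-d/2},\qquad\xi\in\ZZ^d,
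\]
for some $\alpha>0$. Then $\Phi^*$ is an isomorphism onto the Sobolev space $H^{\alpha+d/2}$. This space contains all smooth functions, so (A) holds.

\begin{thm}\label{thm:deconv}
Let $d\ge1$, $\mu\in L^2(\TT^d)$ and $\sigma,\lambda>0$.
\begin{itemize}
\item[(i)] If $\alpha\le2$, then $J=\Pi$ almost surely, and $\dof=\EE[k]$.
\item[(ii)] If $\alpha>2$, then $\tr J>k$ almost surely on $\{k\ge1\}$, and $\dof>\EE[k]$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $u$ be in the range of $J$. By Proposition~\ref{prop:supp}(iii), $u=\psi*T$ for a distribution $T$ supported on $\Ee$. Thus $\hat T(\xi)=\sum_{z\in\Ee}P_z(\xi)e^{-2\pi\mathrm i\dotp\xi z}$ with polynomials $P_z$.

If $u$ is not in the span of $\varphi(\Ee)$, the largest degree $s$ of the $P_z$ is at least $1$. Sum $|\hat T|^2$ against a smooth cutoff of the shell $R\le|\xi|<2R$. The diagonal terms are of order $R^{d+2s}$, and the cross terms are negligible by Poisson summation. Hence there is $c>0$ such that
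\begin{equation}\label{eq:shell}
\sum_{R\le|\xi|<2R}|\hat u(\xi)|^2\ge cR^{2-2\alpha}\qquad\text{for all large }R.
\end{equation}
If $\alpha<2$, choose $\theta$ with $\max(0,2\alpha-2)\le\theta<\alpha$. The map $\varphi$ is H\"older continuous with values in $H^\theta$. Lemma~\ref{lem:half} in the Fourier basis gives $\sum(1+|\xi|)^\theta|\hat u(\xi)|^2<\infty$, which contradicts \eqref{eq:shell}. The case $\alpha=2$ is proved in Appendix~\ref{app:critical}.

(ii) Now $Y$ is almost surely $C^2$, and $\Phi^*$ is bounded from $\Hh$ to $C^2$. Suppose that $J=\Pi$ and that $z\in\Ee$. Choose $v$ such that $\Phi^*v$ vanishes on $\Ee$ and has a nonzero gradient at $z$. Then $Jv=0$.

Apply \eqref{eq:mono} to $Y'=Y+t\Phi^*v$. Since $\hat\mu'-\hat\mu=o(t)$, the left side is $o(t^2)$. As $z$ carries mass, it follows that $1-\eta(z)\eta'(z)=o(t^2)$. The function $1-\eta(z)\eta'(\cdot)$ is nonnegative, with a Hessian bounded uniformly in $|t|\le1$. Its squared gradient is thus at most a constant times its value, so $\nabla\eta'(z)=o(t)$. But $\lambda\nabla\eta'(z)=t\nabla\Phi^*v(z)+o(t)$, a contradiction.

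Hence $J\ne\Pi$, and so $\tr J>k$, whenever $k\ge1$. This event contains $\{\norm Y_\infty>\lambda\}$, which has positive probability.
\end{proof}

\section{Degrees of freedom for ReLU networks with $n$ samples}\label{sec:sample}

We turn to the model used in the experiments of \cite{pp}, up to the normalization of the neurons. The inputs $a_1,\dots,a_n$ are independent standard Gaussian vectors in $\RR^{d+1}$, and
\[
\Omega=\Sph^d,\qquad\Hh=\RR^n,\qquad\varphi(x)=\big(\dotp{a_i}x_+\big)_{i\le n}.
\]
Each neuron again has $d+1$ parameters. The labels are $y=\mu+\sigma\varepsilon$, with $\varepsilon$ independent of the inputs. Both $\mu$ and $\lambda$ may depend on the inputs in any way. Solutions need not be unique, and $k$ now denotes the smallest number of neurons of a solution. Expectations are taken over the inputs and the noise. Set
\[
\ell=n^{-1/(2d+3)},\qquad\Nn=n^{d/(2d+3)}=\ell^{-d}=\sqrt n\,\ell^{3/2}.
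\]

\begin{thm}\label{thm:sample}
For each $d\ge1$ there is $c>0$ with the following property. If $n\ge2$ and $\EE|\hat m|^2\le B^2$, then $k\le\tr J$ almost surely, and
\[
\EE[\tr J]\le C\,\Nn(\log n)^C,\qquad\EE[\tr J-k]\le C\,\Nn\,n^{-c},
\]
where $C$ depends only on $d$ and $B/\sigma$.
\end{thm}

The scale $\Nn$ is attained, so the error term is of lower order. The following is proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:sample}
Fix $\sigma$ and a finite nonnegative measure $m_0$ on $\Sph^d$ with a nonzero absolutely continuous part. Let $\mu=\Phi m_0$ and $\lambda=\sigma\sqrt n\log n$. Then $\EE[k]=\Nn(\log n)^{O(1)}$, and $\EE[k]/\dof=1-O(n^{-c})$ for some $c>0$.
\end{cor}

\begin{rem}\label{rem:sample}
By Theorem~\ref{thm:sample}, the statistic $\norm{y-\hat\mu}^2-n\sigma^2+2\sigma^2k$ differs from the SURE by $O(\sigma^2\Nn n^{-c})$ in $L^1$.
\end{rem}

The rest of this section proves Theorem~\ref{thm:sample}. A finite sample cannot tell a jump from a steep ramp, so the argument of Section~\ref{sec:relu} has to be carried out at a positive scale. We split test functions into local pieces. Away from the neurons, $J$ almost annihilates these pieces. Near a neuron we subtract a constant, at the price of one dimension, and we bound what remains by Stein's identity.

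We take $\sigma=1$ by scaling, and $n$ large. The symbol $\lesssim$ hides constants and fixed powers of $\log n$. When an index $\nu\in\ZZ^d$ is present, it also hides fixed powers of $1+|\nu|$.

\subsection{Two inequalities}

\begin{lem}\label{lem:rank}
Let $E\subset\RR^n$ be a subspace with orthogonal projector $\Pi_E$. Suppose that $g=Tg+\sum_ic_i(g)h_i$ for all $g\in E$, where $T$ is linear of rank at most $r$, the $c_i$ are linear forms on $E$, and $h_i\in\RR^n$. Then
\[
\tr(J\Pi_E)\le r+\sum_i\norm{c_i}\,\dotp{h_i}{Jh_i}^{1/2}.
\]
\end{lem}

\begin{proof}
Let $F=\ker T\subset E$. Since $J\preceq\Id$, we have $\tr(J\Pi_E)\le r+\tr(J\Pi_F)$. Moreover $\tr(J\Pi_F)=\sum_ic_i(\Pi_FJh_i)$, and $\norm{Jh}^2\le\dotp h{Jh}$.
\end{proof}

The second inequality follows the averaging idea of Wegner \cite{wegner}.

\begin{lem}\label{lem:wegner}
Conditionally on the inputs, for $h\in\RR^n$ and $\beta>0$,
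\[
\EE\big[\dotp h{Jh}\,\mathbf 1\{|\dotp h{\hat\mu}|\le\beta\}\big]\le\beta\norm h.
\]
\end{lem}

\begin{proof}
Write $y=y^\perp+th$ with $y^\perp\perp h$, and fix $y^\perp$. The density of $t$ is at most $\norm h/2$. The function $t\mapsto\dotp h{\hat\mu}$ is Lipschitz and nondecreasing, with derivative $\dotp h{Jh}$. The integral of this derivative over $\{|\dotp h{\hat\mu}|\le\beta\}$ is at most $2\beta$.
\end{proof}

\subsection{Local test functions}

Let $P$ be the uniform probability on $\Sph^d$, and write $\norm\cdot_2$ for the norm of $L^2(P)$. Put $R_x=\dotp\cdot x_+$ and $\Kk q(x)=P(qR_x)$. Let $\Pp_L$ be spanned by the linear functions and the even spherical harmonics of degree at most $L$. Its dimension is $O(L^d)$. We use three classical facts.
\begin{itemize}
\item[(H1)] On harmonics of degree $j$, the operator $\Kk$ is multiplication by a number $\kappa_j$. For even $j$ one has $|\kappa_j|\asymp(1+j)^{-(d+3)/2}$, and for odd $j\ge3$ one has $\kappa_j=0$ \cite[Appendix D]{bach}.
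\item[(H2)] A harmonic $q$ of degree $j$ satisfies $\norm{\nabla^sq}_\infty\le C_s(1+j)^{s+(d-1)/2}\norm q_2$ \cite{daixu}.
\item[(H3)] Let $V_L$ be a smooth spectral cutoff with values in $[0,1]$, equal to $1$ on degrees below $L/2$ and to $0$ above $L$. It is bounded on $L^\infty$ uniformly in $L$, and $\norm{f-V_Lf}_\infty\le C/L$ for $1$-Lipschitz $f$ \cite{daixu}.
\end{itemize}
In particular $V_LR_x\in\Pp_L$, and $r_{L,x}=R_x-V_LR_x$ satisfies $\norm{r_{L,x}}_\infty\lesssim L^{-1}$ and $\norm{r_{L,x}}_2\lesssim L^{-3/2}$.

For a sufficiently small $c_0=c_0(d)>0$, set
\[
\tau=n^{-c_0},\qquad L_0=\tau/\ell,\qquad L_1=1/(\tau\ell),\qquad\rho=\tau^6\ell,\qquad M=\tau^{-(24d+48)}.
\]
We regard even functions as functions on the projective space $\Sph^d/\pm$. Cover this space by $O(\rho^{-d})$ balls $Q$ of radius $\rho$, with bounded overlap, such that the concentric balls of radius $\rho/4$ still cover it. Let $(\chi_Q)$ be a partition of unity carried by the concentric balls of radius $\rho/2$, with $\norm{\nabla^s\chi_Q}_\infty\le C_s\rho^{-s}$.

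For smooth $u$, expand $u\chi_Q$ in a real Fourier series on a cube of side $4\rho$ in normal coordinates. Multiply the series by a cutoff at scale $\rho$ that is supported in $Q$ and equals $1$ on the support of $\chi_Q$. This gives
\begin{equation}\label{eq:local}
u\chi_Q=\sum_{\nu\in\ZZ^d}\gamma_{Q\nu}(u)\,e_{Q\nu},\qquad
|\gamma_{Q\nu}(u)|\le C_A(1+|\nu|)^{-A}\max_{s\le A}\rho^s\sup_Q|\nabla^su|
\end{equation}
for every integer $A$. The $e_{Q\nu}$ are fixed even functions supported in $Q$, with $\norm{\nabla^se_{Q\nu}}_\infty\le C_s((1+|\nu|)/\rho)^s$.

Let $b_{Q\nu}=\Kk^{-1}e_{Q\nu}$, the inverse being taken on even functions. By (H1), its harmonic components $b_j$ satisfy $\sum_j(1+\rho j)^{2d+2}\norm{b_j}_2^2\lesssim\rho^{-3}$. With (H2) and Cauchy--Schwarz, we get
\begin{equation}\label{eq:b}
\norm{b_{Q\nu}}_2\lesssim\rho^{-3/2},\qquad\norm{b_{Q\nu}}_\infty\lesssim\rho^{-(d+3)/2}.
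\end{equation}

Finally, define a sampling operator and a weighted empirical measure by
\[
(Sq)_i=\frac{\norm{a_i}\,q(a_i/\norm{a_i})}{\sqrt{n(d+1)}},\qquad P_n=\frac1{n(d+1)}\sum_i\norm{a_i}^2\,\delta_{a_i/\norm{a_i}} .
\]
Then $\dotp{Sq}{Sq'}=P_n(qq')$, $\EE P_n=P$ and $\varphi(x)=\sqrt{n(d+1)}\,SR_x$. The next lemma is proved in Appendix~\ref{app:design}.

\begin{lem}\label{lem:design}
With probability at least $1-1/n$, the inputs have the following properties.
\begin{itemize}
\item[(a)] $|(P_n-P)(q^2)|\le\frac14\norm q_2^2$ for all $q\in\Pp_{L_1}$.
\item[(b)] $\sup_x\norm{Sr_{L,x}}\lesssim L^{-3/2}$ for $L\in\{1/\ell,L_1\}$.
\item[(c)] For every measure $m$, the function $f=\int R_x\dd m$ satisfies $\norm f_2^2\lesssim\norm{Sf}^2+|m|^2\Nn/n$.
\item[(d)] There are a subspace $\Vv\subset\RR^n$ of dimension $O(M^d)$ and vectors $h_{Q\nu}\in Sb_{Q\nu}+\Vv$ such that, with $D_{Q\nu}(x)=\dotp{h_{Q\nu}}{SR_x}-e_{Q\nu}(x)$,
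\[
\norm{h_{Q\nu}}\lesssim\rho^{-3/2},\qquad\norm{D_{Q\nu}}_\infty\lesssim\frac{\rho^{-3/2}}{M\sqrt n}.
\]
\end{itemize}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:sample}}

Let $\hat m$ be a solution with $k$ atoms. Their vectors $\varphi(z)$ are linearly independent. Otherwise Carath\'eodory's theorem for cones would represent $\hat\mu$ with fewer of them and the same signs, and the optimality conditions would still hold. Hence $k\le\tr J$ by Lemma~\ref{lem:jac}. Since $\tr J\le n$, we may restrict all expectations to the event of Lemma~\ref{lem:design}, at an additive cost of $1$.

\paragraph{High frequencies.} Let $L\in\{1/\ell,L_1\}$, and let $\Pi_L$ be the orthogonal projector onto $S\Pp_L$. Given the inputs, the Gaussian field $G_L(x)=\dotp\varepsilon{(\Id-\Pi_L)SR_x}$ has variance $\lesssim L^{-3}$ by (b), and is Lipschitz in mean square. So $\EE\norm{G_L}_\infty^2\lesssim L^{-3}$, and \eqref{eq:stein} gives
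\begin{equation}\label{eq:high}
\EE\tr\big(J(\Id-\Pi_L)\big)=\sqrt{n(d+1)}\;\EE\int G_L\dd\hat m\lesssim\sqrt n\,L^{-3/2}.
\end{equation}
For $L=1/\ell$ we have $\tr(J\Pi_L)\le\dim\Pp_L\lesssim\Nn$, and so $\EE[k]\le\EE[\tr J]\lesssim\Nn$. For $L=L_1$, the right side of \eqref{eq:high} is $\tau^{3/2}\Nn$. It remains to bound the trace of $J$ on $E=S\Pp_{L_1}$.

\paragraph{Decomposition of $E$.} By (a), each $g\in E$ equals $Sq$ for a unique $q\in\Pp_{L_1}$, and $\norm q_2\le2\norm g$. Let $q'$ be the part of $q$ of degree above $L_0$, and let $\zeta=\Kk q'$, an even function. From (H1), (H2) and $\rho L_1\le1$,
\begin{equation}\label{eq:zeta}
\norm\zeta_\infty\le CL_0^{-3/2}\norm g,\qquad\rho^s\norm{\nabla^s\zeta}_\infty\le C_s\,\rho L_0^{-1/2}\norm g\quad(s\ge1).
\end{equation}
Call $Q$ \emph{occupied} if it contains an atom of $\hat m$, and then pick one such atom $z_Q$. Call $Q$ \emph{empty} otherwise. There are $O(k)$ occupied balls. Define
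\[
c_{Q\nu}(g)=\begin{cases}\gamma_{Q\nu}(\zeta-\zeta(z_Q))&\text{if $Q$ is occupied,}\\ \gamma_{Q\nu}(\zeta)&\text{if $Q$ is empty.}\end{cases}
\]
Then
\[
\zeta=\sum_{Q\text{ occupied}}\zeta(z_Q)\chi_Q+\sum_{Q,\nu}c_{Q\nu}(g)\,e_{Q\nu}.
\]
The first sum depends on $g$ only through the values of $\zeta$ at the $k$ atoms. Applying $S\Kk^{-1}$ and using (d), we obtain
\[
g=Tg+\sum_{Q,\nu}c_{Q\nu}(g)\,h_{Q\nu},\qquad\mathrm{rank}\,T\le k+\dim\Pp_{L_0}+\dim\Vv\le k+C\tau\Nn .
\]
By \eqref{eq:local} and \eqref{eq:zeta}, $\norm{c_{Q\nu}}$ is at most $C_A(1+|\nu|)^{-A}\rho L_0^{-1/2}$ if $Q$ is occupied, and at most $C_A(1+|\nu|)^{-A}L_0^{-3/2}$ if $Q$ is empty. Write $J_{Q\nu}=\dotp{h_{Q\nu}}{Jh_{Q\nu}}$. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:main}
\tr(J\Pi_E)\le k+C\tau\Nn+C_A\sum_\nu(1+|\nu|)^{-A}\Big(\rho L_0^{-1/2}\sum_{Q\text{ occupied}}J_{Q\nu}^{1/2}+L_0^{-3/2}\sum_{Q\text{ empty}}J_{Q\nu}^{1/2}\Big).
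\end{equation}
We bound the two inner sums using the identity
\begin{equation}\label{eq:read}
\dotp{h_{Q\nu}}{\hat\mu}=\sqrt{n(d+1)}\int(e_{Q\nu}+D_{Q\nu})\dd\hat m .
\end{equation}

\paragraph{Occupied balls.} We have $\EE\max_Q\dotp\varepsilon{h_{Q\nu}}^2\lesssim\rho^{-3}$, and the balls have bounded overlap. Summing \eqref{eq:stein} over all $Q$ and using \eqref{eq:read}, we find
\[
\EE\sum_QJ_{Q\nu}\lesssim\sqrt n\,\rho^{-3/2}\Big(1+\sum_Q\norm{D_{Q\nu}}_\infty\Big)\lesssim\sqrt n\,\rho^{-3/2}+\frac{\rho^{-d-3}}M\lesssim\tau^{-9}\ell^{-d-3}.
\]
By Cauchy--Schwarz and $\EE[k]\lesssim\Nn$,
\[
\rho L_0^{-1/2}\,\EE\sum_{Q\text{ occupied}}J_{Q\nu}^{1/2}\lesssim\tau^{11/2}\ell^{3/2}\cdot\Nn^{1/2}\cdot\tau^{-9/2}\ell^{-(d+3)/2}=\tau\Nn .
\]

\paragraph{Empty balls.} If $Q$ is empty and $|\hat m|\le\sqrt M$, then \eqref{eq:read} gives $|\dotp{h_{Q\nu}}{\hat\mu}|\lesssim\rho^{-3/2}M^{-1/2}$. The event $|\hat m|>\sqrt M$ has probability at most $B^2/M$, and $J_{Q\nu}\lesssim\rho^{-3}$ always. Lemma~\ref{lem:wegner} thus yields $\EE[J_{Q\nu}\mathbf 1\{Q\text{ empty}\}]\lesssim\rho^{-3}M^{-1/2}$. Therefore
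\[
L_0^{-3/2}\,\EE\sum_{Q\text{ empty}}J_{Q\nu}^{1/2}\lesssim L_0^{-3/2}\rho^{-d-3/2}M^{-1/4}=\tau^{3/2}\Nn .
\]

Choose $A$ in \eqref{eq:main} large enough to absorb the hidden powers of $1+|\nu|$. Together with \eqref{eq:high}, this gives $\EE[\tr J-k]\lesssim\tau\Nn$. The theorem follows with $c=c_0/2$. \qed

\section{Conclusion}

For rough dictionaries, the gap left open in \cite{pp} is as large as it can be: the positions of the atoms contribute no degrees of freedom. For ReLU networks this is an exact identity in white noise, and it holds to leading order for large samples. For deconvolution, the positions start to count exactly above order two.

Our finite-sample result is for a fixed dimension, and its error is additive, with a small exponent $c$. It does not cover samples whose size is polynomial in the dimension, and it does not give a small relative error for targets with very few degrees of freedom. We leave both questions open.

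\appendix

\section{Proof of Theorem~\ref{thm:deconv} for $\alpha=2$}\label{app:critical}

In the real Fourier basis, set
\[
X_j=\sum_{|\xi|\le2^j}|\xi|^2\dotp{e_\xi}{Je_\xi},\qquad G_j=\sum_{|\xi|\le2^j}|\xi|^2W(e_\xi)\Phi^*e_\xi .
\]
If $J\ne\Pi$, then \eqref{eq:shell} gives $\liminf X_j/j>0$. By Fatou's lemma and \eqref{eq:trace}, it is enough to show that $\EE\int G_j\dd\hat m=o(j)$.

The field $G_j$ has variance $O(j)$, and its gradient has variance $O(4^j)$. So $\norm{G_j}_\infty/j$ is bounded in $L^4$. By uniform integrability, it suffices to prove that for each $\delta>0$, almost surely no atom lies in
\[
F_\delta=\{x:\limsup_j|G_j(x)|/j>\delta\}.
\]

We bound the dimension of $F_\delta$ by the usual first moment argument for thick points \cite{hmp}. The maximum of $|G_j|$ on a cube of side $2^{-j}$ has mean $O(\sqrt j)$. For large $j$, it thus exceeds $\delta j$ with probability at most $2^{-2cj}$, for some $c=c(\delta)\in(0,d)$. Counting such dyadic cubes shows that $F_\delta$ has Hausdorff dimension at most $d-c$. Note that $F_\delta$ is unchanged when a smooth function is added to $Y$. Fix $\gamma\in(0,1)$ with $(d-c)/\gamma<d$. Almost surely $Y\in C^{1,\gamma}$, and $\Phi^*$ is bounded from $\Hh$ to $C^{1,\gamma}$.

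Fix a point $x_0$ and a small radius $r$. Let $\chi$ be a smooth cutoff equal to $1$ on $B(x_0,r)$ and supported in $B(x_0,2r)$, and let $r'<r$ be small enough in terms of $r$. Let $\mathcal B$ be the event that the solution is unique and that its restriction to $B(x_0,2r)$ is a single atom, located in $B(x_0,r')\cap F_\delta$. Countably many such events cover the event that some atom lies in $F_\delta$. It remains to show that $\mathcal B$ is null.

For $t$ in the unit ball of $\RR^d$, let $Y_t=Y+\chi\,\dotp t{\cdot-x_0}$. Suppose that $Y_t$ and $Y_{t'}$ both lie in $\mathcal B$, with atoms $\beta\delta_x$ and $\beta'\delta_{x'}$. Let $e$ be the distance between the two fits. Testing against $\chi\in\Phi^*\Hh$ gives $|\beta-\beta'|\le C_re$. By \eqref{eq:mono},
\[
e^2\le\dotp{t-t'}{\beta(x-x_0)-\beta'(x'-x_0)}\le|t-t'|\,\big(C_rr'e+C_Y|x-x'|\big),
\]
where $C_Y$ is finite and independent of $t,t'$. The gradients of the two certificates vanish at $x$ and $x'$ respectively. Subtracting these two equations gives
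\[
|t-t'|\le Ce+C_Y|x-x'|^\gamma,
\]
with $C$ depending only on $\psi$. If $CC_rr'\le\frac12$, the two inequalities combine to $|t-t'|\le C_Y'|x-x'|^\gamma$.

So $\{t:Y_t\in\mathcal B\}$ is the image of a subset of $F_\delta$ under a $\gamma$-H\"older map. It has dimension less than $d$ and is Lebesgue null. By Fubini's theorem, $\mathbb P(Y_t\in\mathcal B)=0$ for almost every $t$. By the Cameron--Martin theorem, $\mathbb P(Y\in\mathcal B)=0$. \qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

The weights $\norm{a_i}^2$ are subexponential and independent of the directions $a_i/\norm{a_i}$. For a bounded function $F$, Bernstein's inequality therefore gives
\begin{equation}\label{eq:bern}
|(P_n-P)F|\lesssim\frac{\norm F_2}{\sqrt n}+\frac{\norm F_\infty}n,
\end{equation}
except with probability $2\exp(-(1+|\nu|)\log^2n)$. We take $\nu=0$ when there is no such index. The functions below that depend on $x$ or $x'$ are Lipschitz in these variables for the uniform norm, so an $n^{-2}$-net suffices. This leaves polynomially many functions for each $\nu$, and a union bound applies.

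(a) Let $(q_l)_{l\le D}$ be an orthonormal basis of $\Pp_{L_1}$. Rotation invariance gives $\sum_lq_l^2\equiv D$. By \eqref{eq:bern},
\[
\sum_{l,l'}\big((P_n-P)(q_lq_{l'})\big)^2\lesssim D^2/n+D^4/n^2 .
\]
This is polynomially small when $c_0$ is small, because $D\lesssim\tau^{-d}\Nn$ and $d/(2d+3)<1/2$.

(b) Apply \eqref{eq:bern} to $r_{L,x}^2$.

(c) Let $L=1/\ell$, and write $f=q+r$ with $q=V_Lf$ and $r=\int r_{L,x}\dd m$. Then $\norm q_2\le\norm f_2$. Applying \eqref{eq:bern} to the products of $r_{L,x}$ with a basis of $\Pp_L$, and to $r_{L,x}r_{L,x'}$, gives
\[
|(P_n-P)(qr)|\lesssim\norm f_2\,|m|\sqrt{\Nn/n},\qquad|(P_n-P)(r^2)|\lesssim|m|^2\ell^{3/2}/\sqrt n=|m|^2\Nn/n .
\]
Together with (a), this proves (c).

(d) Partition $\Sph^d$ into sets $U_l$ of diameter $O(1/M)$ and measure $\asymp M^{-d}$. By \eqref{eq:bern}, $P_n(U_l)\asymp M^{-d}$. Let $\Vv$ be spanned by the vectors $S\mathbf 1_{U_l}$. For $b=b_{Q\nu}$, set
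\[
h_{Q\nu}=S(b+q),\qquad q=\sum_l\frac{(P-P_n)(b\mathbf 1_{U_l})}{P_n(U_l)}\,\mathbf 1_{U_l},
\]
so that $P_n((b+q)\mathbf 1_{U_l})=P(b\mathbf 1_{U_l})$ for every $l$. Since $\rho^{-d}\le n$, the bounds \eqref{eq:b} and \eqref{eq:bern} give $\norm{Sb}\lesssim\rho^{-3/2}$ and $\norm q_\infty\lesssim M^d\rho^{-3/2}/\sqrt n$. This proves the bound on $\norm{h_{Q\nu}}$.

Let $s_x$ be obtained from $R_x$ by subtracting its $P$-average on each $U_l$. Then $\norm{s_x}_\infty\lesssim1/M$ and $P(qs_x)=0$. By the choice of $q$,
\[
D_{Q\nu}(x)=P_n\big((b+q)R_x\big)-P(bR_x)=(P_n-P)(bs_x)+(P_n-P)(qs_x).
\]
By \eqref{eq:bern}, the first term is $\lesssim\rho^{-3/2}/(M\sqrt n)$. Applying \eqref{eq:bern} to the functions $\mathbf 1_{U_l}s_x$ bounds the second by $\lesssim M^{2d}\rho^{-3/2}/n$, which is smaller when $c_0$ is small. \qed

\section{Proof of Corollary~\ref{cor:sample}}\label{app:cor}

Take $\sigma=1$, and let $\delta=\hat\mu-\mu$ and $f=\int R_x\dd(\hat m-m_0)$. Optimality gives
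\begin{equation}\label{eq:basic}
\tfrac12\norm\delta^2\le\dotp\varepsilon\delta+\lambda(|m_0|-|\hat m|).
\end{equation}
Outside an event of superpolynomially small probability, $\norm{\Phi^*\varepsilon}_\infty\le\lambda/2$, and then $|\hat m|\le3|m_0|$. In all cases $|\hat m|\le|m_0|+\norm\varepsilon^2/(2\lambda)$. So $\EE|\hat m|^2$ is bounded and Theorem~\ref{thm:sample} applies. It remains to show that $\Nn\lesssim k+1$ with probability tending to one.

Splitting $\varepsilon$ along $\Pi_{1/\ell}$ as in \eqref{eq:high}, we have $\dotp\varepsilon\delta\lesssim\sqrt\Nn\norm\delta+\Nn$ with high probability. Since $m_0\ge0$ and $P(R_x)$ is a positive constant,
\[
|m_0|-|\hat m|\le\int\mathrm d(m_0-\hat m)\le C\norm f_2 .
\]
By Lemma~\ref{lem:design}(c), $\sqrt n\norm f_2\lesssim\norm\delta+\sqrt\Nn$. Inserting these bounds in \eqref{eq:basic} gives $\norm\delta^2\lesssim\Nn$, and then $\norm f_2^2\lesssim\Nn/n=\ell^{d+3}$.

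The measure $m_0$ dominates a positive multiple of $P$ on a set of positive measure. So there is $c_1>0$ such that, for every small $r$, the projective space contains at least $c_1r^{-d}$ disjoint balls of radius $r$ whose concentric halves have $m_0$-mass at least $c_1r^d$. Choose $r\asymp(k+1)^{-1/d}$ so that at least half of these balls contain no atom of $\hat m$.

Let $\zeta$ be a sum of nonnegative smooth bumps at scale $r$, one in each ball without atoms, equal to $1$ on its concentric half. By (H1), $\norm{\Kk^{-1}\zeta}_2\le Cr^{-(d+3)/2}$. Hence
\[
\frac{c_1^2}2\le\int\zeta\dd(m_0-\hat m)=-P(f\,\Kk^{-1}\zeta)\lesssim(\ell/r)^{(d+3)/2}.
\]
Thus $r\lesssim\ell$, which means that $\Nn\lesssim k+1$. \qed

\end{document}
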